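# Forecasting a Markov Process from Partially Observed Aggregate Data: Minimax Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compartmental models fitted to a few weeks of aggregate counts are often used for long projections. We ask how long such projections can be. Consider $N$ independent copies of an unknown homogeneous Markov chain with $J$ states. At dates $0,\dots,T$ we observe $K$ non-redundant sums of state frequencies, and we forecast their expectation at date $H\ge T$. For fixed $T\ge 2J-K-1$ and large $N$, the minimax error has exact order $\min\{1,H^{2J-K-3/2}/\sqrt N\}$. Uniformly consistent forecasts therefore exist if and only if $H=o(N^{1/(4J-2K-3)})$. The estimator of Gourieroux and Jasiak attains this rate without any identification condition. When the only observed state is known to be absorbing, as with death counts, the exact order is $\min\{1,(H/T)^{2J-7/2}/\sqrt N\}$, for all $N$ and all $H\ge T\ge 2J-3$. With mass-action contagion and $T$ large enough, the worst-case horizon exceeds $T$ by order $\log N$ only.

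**Keywords:** Markov Process, Aggregate Data, Partial Observability, Forecast Horizon, Minimax Lower Bound, SIR Model.

## 1 Introduction

This paper determines how far ahead a Markov model can be projected when it is estimated from partially observed counts. Gourieroux and Jasiak (2020), hereafter GJ, estimate the parameters and the unobserved frequencies of such a model by least squares. Under an identification condition, their estimator converges at rate $1/\sqrt N$, where $N$ is the population size. They then use 22 days of French data to project a five-state epidemic model over 25 years.

The rate $1/\sqrt N$ refers to a fixed parameter value, and says little about distant dates when daily transition probabilities are small. We derive the minimax forecast error for homogeneous chains. With $J$ states, $K$ observed series and a fixed window, the horizon grows like $N^{1/(4J-2K-3)}$. Each additional state adds four to the denominator of this exponent, and each additional series removes two. The GJ estimator attains the optimal rate, so on a fixed window it can be improved by a constant factor at most.

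The literature on aggregate Markov data is mainly concerned with estimating a fixed transition model [see MacRae (1977), Kalbfleisch et al. (1983), Bernstein, Sheldon (2016)]. For epidemics, Castro et al. (2020) document the instability of projections, and Baek et al. (2020) prove that about $N^{2/3}$ events are needed to learn the population size in Bass and SIR models. Demanet, Townsend (2019) study optimal extrapolation of noisy analytic functions. We know of no earlier minimax rate for forecasts from aggregate Markov data.

The closest tool is the Turán–Nazarov inequality for exponential sums [Turán (1984), Nazarov (1994)]. Applied to each series separately, an inequality of this type gives an error of order $H^{2J-2}/\sqrt N$. The true exponent is smaller by $K-1/2$. A gain of $K-1$ comes from using the series jointly. A further gain of $1/2$ arises because a chain with noisy transitions must have a damped eigenvalue.

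Our lower bounds use moment matching, as for finite mixtures [Heinrich, Kahn (2018), Wu, Yang (2020)]. We perturb the last diagonal entry of a Jacobi matrix, a device from Gauss–Radau quadrature [Golub (1973)]. Matching the means is not sufficient, since the counts form a non-Markov process whose fluctuations are informative. We compare their exact distributions by translating the latent flows between states.

Section 2 describes the model and states the main result. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats death counts, the five-state model of GJ, and contagion. Section 6 concludes. Two probabilistic inequalities are proved in the Appendices.

## 2 Latent Model, Observations and Forecast Risk

### 2.1 Latent Model and Observations

**Assumption A1:** The $N$ individual histories are independent Markov chains on $\{1,\dots,J\}$. They share an initial distribution $p(0)$ and a transition matrix $P$, both unknown and unrestricted.

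Write $M=P'$, so that the marginal distribution is $p(t)=M^tp(0)$. Let $f(t)$ be the vector of state frequencies at date $t$.

**Assumption A2:** We observe $\hat A_t=Af(t)$, $t=0,\dots,T$. The known $K\times J$ matrix $A$ has entries in $\{0,1\}$, with $K\ge1$. Its rows and the row $\mathbf 1'=(1,\dots,1)$ are linearly independent.

The last condition only removes series that can be computed from the others.

Throughout, $|\cdot|$ is the $\ell_1$ norm, for which $M$ is a contraction, and $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$ depend only on $J$ and $A$, and may change from line to line.

### 2.2 Forecast Risk

The minimax risk at date $H$ is
$$R(N,T,H)=\inf_{\hat y}\ \sup_{P,\,p(0)}E\,|\hat y-Ap(H)|,$$
where $\hat y$ is any function of the observations. Put
$$m=2J-K-1,\qquad \psi=\frac1{\sqrt N}\Big(\frac HT\Big)^{m-1/2}.$$

The GJ estimator is any minimizer of $\sum_{t=1}^T\|p(t)-P'p(t-1)\|^2$ over transition matrices $P$ and probability vectors $p(t)$ with $Ap(t)=\hat A_t$. Its forecast is $A(\hat P')^{H-T}\hat p(T)$.

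**Proposition 1:** Suppose that A1 and A2 hold and that $H\ge T\ge m$.

i) We have $R\le C\min\{1,\psi\}$. The GJ forecast has risk at most $CT\psi$.

ii) If $N\ge CT^3$, then $R\ge c\min\{T^{-1/2},\psi\}$. This holds even if $p(0)$ is known to be uniform and all entries of $P$ are positive.

**Corollary 1:** Fix $T\ge m$. For large $N$, uniformly in $H\ge T$, the minimax risk and the maximal risk of the GJ forecast are both of order $\min\{1,H^{2J-K-3/2}/\sqrt N\}$. They tend to zero if and only if $H=o(N^{1/(4J-2K-3)})$.

**Example 1:** If all frequencies are observed, then $K=J-1$ and the horizon is $N^{1/(2J-1)}$.

**Example 2:** Proposition 3 of GJ has $J=3$ and $K=1$, and shows that $P$ is not identified. Five dates nevertheless suffice for consistent forecasts at all dates $H=o(N^{1/7})$, with no exceptional parameter values.

**Example 3:** For $J=5$ and $K=2$, the horizon is $N^{1/13}$. With 66.9 million individuals, $N^{1/13}$ is about 4. Since we do not optimize constants, this figure only illustrates how slowly the horizon grows.

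## 3 Upper Bound

### 3.1 An Extrapolation Inequality

Let $\sigma$ be the shift, $(\sigma u)(k)=u(k+1)$. For $|\mu|\le1$, put
$$\omega(k,\mu)=\min\{k+1,\ 1/(1-|\mu|)\}.$$

**Lemma 1:** Let $\chi(z)=\prod_{i=1}^r(z-\mu_i)$, with $1\le r\le 2J$ and $|\mu_i|\le1$. Let $u$ be a vector sequence with $|u(k)|\le a$ for $0\le k<r$.

i) If $|\chi(\sigma)u(k)|\le a(k+1)^g$ for all $k$, where $g\ge0$, then $|u(k)|\le Ca(k+1)^{g+r-1}\omega(k,\mu_1)$.

ii) If $\chi(\sigma)u=0$, then $|u(k)|\le Ca(k+1)^{r-1}$. When $r\ge2$, one factor $k+1$ can be replaced by $\omega(k,\mu_1)$.

**Proof:** Set $u_0=u$ and $u_i=(\sigma-\mu_i)u_{i-1}$. Then $|u_i(0)|\le2^ia$ for $i<r$, and
$$u_{i-1}(k)=\mu_i^ku_{i-1}(0)+\sum_{j<k}\mu_i^{k-1-j}u_i(j).$$
If $|u_i|$ is bounded by a nondecreasing function $b(k)\ge a$, it follows that $|u_{i-1}(k)|\le Cb(k)\omega(k,\mu_i)$. For i), iterate from $i=r$. For ii), note that $|u_{r-1}(k)|\le 2^ra$ and iterate from $i=r-1$. Q.E.D.

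The next lemma uses the $K$ series jointly. Let $\ell=J-1-K$ be the number of unobserved directions.

**Lemma 2:** Let $M$ be the transpose of a transition matrix, and let $\mathbf 1'x=0$. Then, for all $k\ge0$,
$$|AM^kx|\le C(k+1)^{\ell}\max_{0\le j\le\ell}|AM^jx|.$$

**Proof:** By continuity we may assume that $M$ has positive entries. Let $\pi>0$ be its stationary distribution. By Jensen's inequality, $M$ is a contraction for the inner product $\langle u,v\rangle=\sum_i u_iv_i/\pi_i$.

Let $\tilde A$ be $A$ with the row $\mathbf 1'$ appended. Its kernel $W$ has dimension $\ell$. Define
$$L=\mathrm{diag}(\pi)\tilde A'\,[\tilde A\,\mathrm{diag}(\pi)\tilde A']^{-1}.$$
Then $\tilde AL=I$, and $I-L\tilde A$ is the orthogonal projection on $W$ for this inner product. For a fixed matrix of full row rank, such weighted pseudoinverses are bounded uniformly over all positive diagonal weights [Stewart (1989)]. Hence the entries of $L$ are bounded by $C$.

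The restriction $B$ of $(I-L\tilde A)M$ to $W$ is a contraction for the same inner product. Its eigenvalues therefore lie in the closed unit disc. Put $z=x-L\tilde Ax\in W$ and $w_j=\tilde AMB^jz$. We have $MB^jz=B^{j+1}z+Lw_j$ and $\tilde AB^kz=0$. Thus
$$\tilde AM^kx=\tilde AM^kL\,\tilde Ax+\sum_{j<k}\tilde AM^{k-1-j}L\,w_j.\tag{3.1}$$
All matrices $\tilde AM^jL$ are bounded by $C$, and the coefficient of $w_{k-1}$ is the identity. Moreover $|\tilde AM^kx|=|AM^kx|$.

If $\ell=0$, all $w_j$ vanish and the result follows. Otherwise, let $a$ be the maximum in the statement. Equation (3.1) for $k=1,\dots,\ell$ gives successively $|w_0|,\dots,|w_{\ell-1}|\le Ca$. The Cayley–Hamilton theorem for $B$ and Lemma 1 ii) give $|w_j|\le Ca(j+1)^{\ell-1}$ for all $j$. Substitution in (3.1) completes the proof. Q.E.D.

**Lemma 3:** Let $M,\hat M$ be transposes of transition matrices, let $p,\hat p$ be probability vectors, and put $d(k)=A(\hat M^k\hat p-M^kp)$. For every eigenvalue $\mu$ of $M$ and all $k\ge0$,
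$$|d(k)|\le C(k+1)^{m-1}\,\omega(k,\mu)\max_{0\le j\le m}|d(j)|.\tag{3.2}$$

**Proof:** Let $a$ be the maximum, and let $\chi$ be the characteristic polynomial of $M$. Then $\chi(\sigma)d(k)=A\hat M^kx$, where $x=\chi(\hat M)\hat p$ satisfies $\mathbf 1'x=\chi(1)=0$. Since $J+\ell=m$, we have $|A\hat M^kx|\le2^Ja$ for $k\le\ell$. Lemma 2 gives $|\chi(\sigma)d(k)|\le Ca(k+1)^\ell$ for all $k$. Now apply Lemma 1 i) with $r=J$, $g=\ell$ and $\mu_1=\mu$. Q.E.D.

### 3.2 Noise and Damping

We measure the randomness of the transitions by
$$q=\max_i\Big(1-\sum_jP_{ij}^2\Big),\qquad v=\min\{1,Tq\}.$$
Hadamard's inequality gives $(\det P)^2\le1-q$. Hence $M$ has an eigenvalue $\lambda$ with
$$|\lambda|\le e^{-q/(2J)}.\tag{3.3}$$

The same quantity controls the noise. The innovations $\xi_t=f(t)-Mf(t-1)$ are martingale differences with $E\|\xi_t\|^2\le q/N$. Thus $f(t)-M^tf(0)=\sum_{j=1}^tM^{t-j}\xi_j$ has second moment at most $Ctq/N$. Given the initial states, it is also a centered average of $N$ independent bounded vectors. Therefore
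$$E|f(t)-M^tf(0)|^2\le Cv/N,\qquad t\le T.\tag{3.4}$$

**Proof of Proposition 1 i):** Let $s=\lfloor (T+1)/(m+1)\rfloor$ and write $H=t_0+ks$ with $0\le t_0<s$. The dates $t_j=t_0+js$, $j=0,\dots,m$, are at most $T$. Also $s\ge cT$ and $k+1\le C\kappa$, where $\kappa=H/T$.

Choose a chain $(\hat M,\hat p)$ that minimizes $\max_{j\le m}|\hat A_{t_j}-A\hat M^{t_j}\hat p|$, and use the forecast $A\hat M^H\hat p$. We compare it with the true chain started from the realized frequencies:
$$d(t)=A[\hat M^t\hat p-M^tf(0)].$$
The pair $(M,f(0))$ is a candidate in the minimization. Hence (3.4) gives
$$E\max_{j\le m}|d(t_j)|\le C\sqrt{v/N}.\tag{3.5}$$

Apply Lemma 3 to $M^s$ and $\hat M^s$, started at date $t_0$, with $\mu=\lambda^s$. If $v=0$, it gives $d(H)=0$. Otherwise (3.3) gives $1-|\mu|\ge cv$, and
$$E|d(H)|\le C\kappa^{m-1}\min\{\kappa,1/v\}\sqrt{v/N}\le C\psi,$$
because $\min\{\kappa,1/v\}\le\sqrt{\kappa/v}$. The remaining error satisfies $E|AM^H[f(0)-p(0)]|\le C/\sqrt N\le C\psi$. The bound $R\le C$ is immediate.

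For the GJ estimator, let $r_t=\hat p(t)-\hat M\hat p(t-1)$. The true $P$ and the path $f(t)$ are feasible, so $\sum_t\|r_t\|^2\le\sum_t\|\xi_t\|^2$. As $q\le v$, this gives $E\sum_t|r_t|\le CT\sqrt{v/N}$. For $t\le T$ we have $A\hat p(t)=Af(t)$ and $|\hat p(t)-\hat M^t\hat p(0)|\le\sum_j|r_j|$. Thus (3.5) holds for $\hat p=\hat p(0)$, with an extra factor $T$. The GJ forecast differs from $A\hat M^H\hat p(0)$ by at most $C\sum_t|r_t|$. Its risk is therefore at most $CT\psi$. Q.E.D.

## 4 Lower Bound

Let $\mathrm{TV}$ denote the total variation distance, and let $h^2(\nu,\nu')=\sum(\sqrt\nu-\sqrt{\nu'})^2$ be the squared Hellinger distance. Recall that $h^2/2\le\mathrm{TV}\le h$. Also, $h^2$ is subadditive over independent coordinates, and is bounded by the Kullback–Leibler and chi-square divergences.

We use Le Cam's two-point bound. If two models have targets at distance $\Delta$, every forecast has risk at least $\Delta(1-\mathrm{TV})/2$ under one of them.

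### 4.1 Two Chains with Maximal Contact

Let $n=J-1$ and $0\le\eta\le1$. Let $\Gamma_\eta$ be the adjacency matrix of the path $1,2,\dots,n$, with a loop of weight $\eta$ added at vertex $n$. The entry $(\Gamma_\eta^j-\Gamma_0^j)_{i1}$ is the total weight of the walks of length $j$ from $1$ to $i$ that use the loop. Consequently,
$$(\Gamma_\eta^j-\Gamma_0^j)_{i1}\ \begin{cases}=0,&j<2n-i,\\ =\eta,&j=2n-i,\\ \in[0,\eta2^j],&\text{for all }j.\end{cases}\tag{4.1}$$

Choose a basis $b_1,\dots,b_n$ of $\{x:\mathbf 1'x=0\}$ such that $Ab_i=0$ for $i>K$. Then $Ab_1,\dots,Ab_K$ are linearly independent. Let $\Gamma_\eta$ act on this subspace through that basis. With $\pi$ now the uniform distribution, define
$$G_\eta=\gamma(\pi\mathbf 1'-I)+\Gamma_\eta(I-\pi\mathbf 1')+b_1\mathbf 1'.$$
The columns of $G_\eta$ sum to zero. Fix $\gamma$ so large that all off-diagonal entries are at least 1 for every $\eta\in[0,1]$.

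For small $\varepsilon>0$, *model $\eta$* has initial distribution $\pi$ and transition matrix $P^\eta=(I+\varepsilon G_\eta)'$. Its off-diagonal entries lie in $[\varepsilon,C\varepsilon]$, and $|P_{ij}^\eta-P_{ij}^0|\le C\eta\varepsilon$.

Write its marginal distribution as $p^\eta(t)=\pi+\sum_ix_i^\eta(t)b_i$. Then $x^\eta(0)=0$ and
$$x^\eta(t+1)=[(1-\gamma\varepsilon)I+\varepsilon\Gamma_\eta]x^\eta(t)+\varepsilon e_1,$$
where $e_i$ denotes the $i$-th unit vector. It follows that
$$x^\eta(t+1)-x^\eta(t)=\sum_{j=0}^t\binom tj\varepsilon^{j+1}(1-\gamma\varepsilon)^{t-j}\,\Gamma_\eta^je_1.\tag{4.2}$$

Let $D(t)=A[p^\eta(t)-p^0(t)]$. It involves only the coordinates $i\le K$, for which $2n-i\ge m-1$. If $T\varepsilon\le1$, then (4.1) and (4.2) give
$$|D(t+1)-D(t)|\le C\eta\varepsilon(T\varepsilon)^{m-1},\qquad t<T.\tag{4.3}$$

In the difference between the two models, all terms of (4.2) are nonnegative. Keep only coordinate $K$ and the term $j=m-1$, and sum over $t<H_0$. For integers $H\ge H_0\ge m$ with $\gamma\varepsilon H_0\le1/2$, we obtain
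$$|D(H)|\ge c\eta\,\varepsilon^m\binom{H_0}m\ge c\eta\,(\varepsilon H_0)^m.\tag{4.4}$$

### 4.2 Distribution of the Counts

The latent counts may be easy to distinguish in the two models. We remove most of their difference by a deterministic translation of the flows that leaves the observations unchanged.

**Lemma 4:** There is $c_0>0$, depending only on $J$ and $A$, with the following property. If
$$\max\Big\{T\varepsilon,\ \ T\eta^2,\ \ \frac T{N\varepsilon},\ \ N\eta^2(T\varepsilon)^{2m-1}\Big\}\le c_0,\tag{4.5}$$
then the distributions of $(\hat A_0,\dots,\hat A_T)$ under models $0$ and $\eta$ satisfy $\mathrm{TV}\le1/2$.

**Proof:** Put $\Lambda=N\varepsilon$ and $\rho=T\varepsilon$. The constants below do not depend on $c_0$, provided it is small enough. For $t\le T$ we have $p_i^0(t)\ge1/(2J)$ and $|p^\eta(t)-p^0(t)|\le C\eta$.

*i) Translation of the flows.* Let $X(t)=Nf(t)$. For $i\ne j$, let $F_{ij}(t)$ count the moves from $i$ to $j$ between dates $t$ and $t+1$. Then $X(t+1)=X(t)+\partial F(t)$, where $\partial F=\sum_{i\ne j}F_{ij}(e_j-e_i)$.

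The difference between the expected flows is
$$\phi_{ij}(t)=Np_i^\eta(t)P_{ij}^\eta-Np_i^0(t)P_{ij}^0.$$
It satisfies $|\phi(t)|\le C\eta\Lambda$. Also $A\partial\phi(t)=N[D(t+1)-D(t)]$, which has norm at most $C\eta\Lambda\rho^{m-1}$ by (4.3).

The kernel of the fixed integer matrix $A\partial$ has a basis of integer vectors. Project $\phi(t)$ on this kernel and round its coordinates in that basis. This gives an integer vector $u(t)$ with
$$A\partial u(t)=0,\qquad|\phi(t)-u(t)|\le C(\eta\Lambda\rho^{m-1}+1),\qquad|u(t)|\le C(\eta\Lambda+1).\tag{4.6}$$
Let $U(t)=\sum_{s<t}\partial u(s)$. Since $N[p^\eta(t)-p^0(t)]=\sum_{s<t}\partial\phi(s)$, we have
$$\big|U(t)-N[p^\eta(t)-p^0(t)]\big|\le CT(\eta\Lambda\rho^{m-1}+1).\tag{4.7}$$
Conditions (4.5) and (4.6) also give $|U(t)|\le Cc_0N\le N/(8J)$.

Define $\tilde F=F$ under model $0$ and $\tilde F=F-u$ under model $\eta$. Let $\tilde X(t)=X(0)+\sum_{s<t}\partial\tilde F(s)$. In both models $N\hat A_t=A\tilde X(t)$. It is therefore enough to compare the two distributions of
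$$\big(X(0),\tilde F(0),\dots,\tilde F(T-1)\big).$$
The first component has the same distribution in both.

*ii) One transition.* Condition on a past with $\tilde X(t)=x$, and omit $t$ from the notation. The true counts are $x$ under model $0$ and $x+U$ under model $\eta$. If these counts are impossible under a model, define its conditional distribution arbitrarily.

The flows out of different states are independent multinomial vectors. Their means in the two models are
$$\alpha_{ij}=x_iP_{ij}^0,\qquad\beta_{ij}=(x_i+U_i)P_{ij}^\eta.$$
We have the identity
$$\beta_{ij}-\alpha_{ij}-u_{ij}=(x_i-Np_i^0)(P^\eta_{ij}-P^0_{ij})+[U_i-N(p_i^\eta-p_i^0)]P_{ij}^\eta+\phi_{ij}-u_{ij}.$$
By (4.6), (4.7) and $T\varepsilon\le1$,
$$|\beta_{ij}-\alpha_{ij}-u_{ij}|\le C\big(\eta\varepsilon|x-Np^0|+\eta\Lambda\rho^{m-1}+1\big).\tag{4.8}$$

Suppose that $x_i\ge N/(4J)$ for all $i$. By Chebyshev's inequality, this fails with probability at most $C/N$ under model $0$. When it holds, $\alpha_{ij},\beta_{ij}\ge c\Lambda$ and $|u_{ij}|\le\alpha_{ij}/2$.

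A binomial distribution with success probability $\theta$ is within total variation $\theta$ of the Poisson distribution with the same mean [Barbour, Hall (1984)]. Apply this to the number of exits from each state, and then allocate the exits to their destinations. In each model, the flows are then within total variation $C\varepsilon$ of independent Poisson variables with the same means.

Appendix 2 shows that, for an integer $u$ with $|u|\le\alpha/2$,
$$h^2\big(\mathrm{Po}(\alpha),\mathrm{Po}(\beta)-u\big)\le16\frac{u^2}{\alpha^2}+2\frac{(\beta-\alpha-u)^2}\beta.\tag{4.9}$$
Let $h_t$ be the Hellinger distance between the two conditional distributions of $\tilde F(t)$. On the exceptional event we use $h_t^2\le2$. Elsewhere we use (4.6), (4.8) and (4.9). As $E_0|X(t)-Np^0(t)|^2\le CN$, we obtain
$$E_0h_t^2\le C\big(\varepsilon+\eta^2+\Lambda^{-1}+\eta^2\Lambda\rho^{2m-2}\big).$$

*iii) All transitions.* Summing over $t<T$ and using (4.5) gives $E_0\sum_th_t^2\le Cc_0$. By Appendix 1, $\mathrm{TV}\le1/4+64Cc_0$. This is at most $1/2$ for small $c_0$. Q.E.D.

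**Proof of Proposition 1 ii):** Decrease $c_0$ so that $c_0\le1$ and $\gamma c_0\le1/2$. Choose
$$H_0=\min\{H,\lfloor c_0^2N/T\rfloor\},\qquad\varepsilon=\frac{c_0}{H_0},\qquad\eta=c_0\min\Big\{\frac1{\sqrt T},\frac{(H_0/T)^{m-1/2}}{\sqrt N}\Big\}.$$
The condition $N\ge CT^3$ ensures that $H_0\ge T\ge m$, and (4.5) holds. Lemma 4, inequality (4.4) and the two-point bound give $R\ge c\eta$.

If $H_0=H$, this is the claim. Otherwise $H_0/T\ge cN/T^2\ge cN^{1/3}$. Since $m\ge2$, we then have $\eta\ge cT^{-1/2}$, which also gives the claim. Q.E.D.

*Remark 1:* The condition $T\ge m$ is necessary. If $1\le T<m$, the left side of (4.3) is zero, so the last term of (4.5) is not needed. Take $H_0=m$, and let $\varepsilon$ and $\eta$ be small constants. Then $R\ge c$ for all $H\ge m$ and all large $N$.

## 5 Epidemiological Models

### 5.1 Death Counts

Suppose that state $J$ is known to be absorbing and is the only observed state. Let $R_D$ be the minimax risk for $p_J(H)$ over these chains. In this case the bounds match for all window lengths and population sizes.

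**Proposition 2:** For all $N\ge1$ and $H\ge T\ge2J-3$,
$$c\min\Big\{1,\frac{(H/T)^{2J-7/2}}{\sqrt N}\Big\}\le R_D\le C\min\Big\{1,\frac{(H/T)^{2J-7/2}}{\sqrt N}\Big\}.$$
Thus $R_D\to0$ if and only if $H=o(TN^{1/(4J-7)})$.

**Proof:** Put $n=J-1$ and $m_0=2n-1$.

*i) Upper bound.* The sequence $1-p_J(t)$ is annihilated by the characteristic polynomial of the $n\times n$ block of living states. Apart from one eigenvalue equal to 1, this block has the same eigenvalues as $P$. For two such chains, the difference $d$ is annihilated by the product of the two polynomials. Lemma 1 ii), with $r=2n$, gives (3.2) with $m_0$ in place of $m$. The proof in Section 3.2 then applies, with the fit restricted to chains in which $J$ is absorbing.

*ii) Lower bound.* Let $\varepsilon=1/(12H)$, $B_\eta=\Gamma_\eta-4I$ and
$$S_\eta(t)=e_1'(I+\varepsilon B_\eta)^te_1.$$
The matrix $\Gamma_\eta$ is symmetric, with spectrum in $[-2,2]$. By the spectral theorem,
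$$S_\eta(t)=\sum_{i=1}^nw_i(1-q_i)^t,\qquad w_i\ge0,\quad\sum_iw_i=1,\quad2\varepsilon\le q_i\le6\varepsilon.\tag{5.1}$$
This is the survival function of an individual who starts in state $i$ with probability $w_i$, and stays there until death, which has daily probability $q_i$. For $t\le H$ we have $S_\eta(t)\ge1/2$ and $g_\eta(t):=S_\eta(t)-S_\eta(t+1)\ge\varepsilon$.

Expanding in powers of $\Gamma_\eta$ and using (4.1) with $i=1$ gives
$$S_\eta(H)-S_0(H)\ge\eta\binom H{m_0}\varepsilon^{m_0}(1-4\varepsilon)^H\ge c\eta.$$

Next, $(B_\eta^j-B_0^j)_{11}$ vanishes for $j<m_0$ and has modulus at most $\eta j6^{j-1}$. Since $g_\eta(t)=-\sum_j\binom tj\varepsilon^{j+1}(B_\eta^{j+1})_{11}$, we get, for $t<T$,
$$|g_\eta(t)-g_0(t)|\le C\eta\varepsilon(T\varepsilon)^{m_0-1},\qquad|S_\eta(T)-S_0(T)|\le C\eta(T\varepsilon)^{m_0}.$$
The chi-square divergence between the two distributions of a death date censored at $T$ is therefore at most $C\eta^2(T/H)^{2m_0-1}$. The data are a function of $N$ independent such dates. The choice $\eta=c\min\{1,(H/T)^{m_0-1/2}/\sqrt N\}$ gives $\mathrm{TV}\le1/2$, and the two-point bound applies. Q.E.D.

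### 5.2 The Five-State Model

The model in Section 5.1 of GJ has states S (susceptible), IU (infected, undetected), ID (infected, detected), R (recovered) and D (deceased). Its transition matrix is triangular, and ID and D are observed. GJ note that triangularity helps identification. It does not remove the limit on the horizon.

**Corollary 2:** In that model, for all $N$ and $H\ge T\ge5$, the minimax risk for the probability of state D at date $H$ is at least $c\min\{1,(H/T)^{9/2}/\sqrt N\}$. Uniform consistency thus requires $H=o(TN^{1/9})$. This holds even if everyone starts in S and the contagion coefficients are known to be zero.

**Proof:** Take $n=3$ in (5.1). A Jacobi matrix has simple eigenvalues, and its eigenvectors have nonzero first coordinates. We may therefore assume $q_1>q_2>q_3$ and $w_i>0$.

We use the standard Coxian form of a mixture [see Cumani (1982)]. Set $\nu_1=w$ and, for $k=1,2$,
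$$\tau_k=\sum_i\nu_k(i)(q_k-q_i),\qquad\nu_{k+1}(i)=\nu_k(i)(q_k-q_i)/\tau_k.$$
Each $\nu_k$ is a probability vector with support $\{k,\dots,3\}$, and $0<\tau_k<q_k$. Put $\tau_3=0$. The functions $V_k(t)=\sum_i\nu_k(i)(1-q_i)^t$ satisfy
$$V_k(t+1)=(1-q_k)V_k(t)+\tau_kV_{k+1}(t),\qquad V_k(0)=1.$$
Hence $S_\eta=V_1$ is the survival function of a chain that starts in stage 1. In stage $k$, it advances with probability $\tau_k$ and dies with probability $q_k-\tau_k$.

Call the three stages S, IU and R. This chain is the limit of the GJ model with zero contagion coefficients, no transition from IU to ID, and the intercept of the transition from S to ID tending to $-\infty$. For given $N,T,H$, the target and the distribution of the data are continuous in the transition matrix. The lower bound of Proposition 2 with $J=4$ therefore carries over. Q.E.D.

### 5.3 Contagion

For comparison, consider mass-action contagion. As in GJ, individuals are independent, and the transition matrix from date $t$ depends on the marginal distribution $p(t)$. We take it to be $\sum_kp_k(t)P^{(k)}$, with unknown transition matrices $P^{(1)},\dots,P^{(J)}$ and unknown $p(0)$. Let $R_C$ be the minimax risk for $Ap(H)$ under A2.

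**Proposition 3:** There is $T_0$, depending only on $J$ and $A$, such that $R_C\le C^{H-T+1}/\sqrt N$ for $H\ge T\ge T_0$. For every $T$, we have $R_C\ge c$ when $H\ge T+\log_2N$.

**Proof:** The upper bound uses a classical Noetherian argument [see Sontag, Rouchaleau (1976), Novikov, Yakovenko (1999)]. Let $z$ collect the matrices and the current marginal distributions of two models. It ranges over a compact set, which the polynomial one-step map $\Phi$ sends into itself. The difference $d_t(z)$ between the two expected observations after $t$ steps is polynomial in $z$.

By Hilbert's basis theorem, there is $T_0$ such that $d_{T_0+1}=\sum_{j\le T_0}Q_jd_j$ for some polynomial matrices $Q_j$. These are bounded on the compact set. Composition with $\Phi^t$ gives
$$|d_{t+T_0+1}|\le C\max_{j\le T_0}|d_{t+j}|.$$
A minimum distance fit on the last $T_0+1$ dates has expected maximal error at most $C/\sqrt N$ on those dates. Iterating the inequality proves the upper bound.

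For the lower bound, choose states $i,j$ with $Ae_i\ne Ae_j$. Let the only move be from $i$ to $j$, with probability $p_j(t)$. In the first model, everyone starts in $i$ and stays there. In the second, $p_i(0)=\exp(-2^{-T}/N)$ and $p_j(0)=1-p_i(0)$. Then $p_i(t+1)=p_i(t)^2$, so $p_i(t)=\exp(-2^{t-T}/N)$.

With probability $e^{-1}$, all individuals of the second model are in state $i$ through date $T$. Hence $\mathrm{TV}\le1-e^{-1}$. On the other hand, $p_j(H)\ge1-e^{-1}$ for $H\ge T+\log_2N$. Q.E.D.

## 6 Concluding Remarks

For homogeneous chains, the observed series can be forecast at rate $1/\sqrt N$ whether or not the transition matrix is identified. On a fixed window, the worst-case error grows like $H^{2J-K-3/2}$ until it is of order one, and no estimator has a better rate than that of GJ. The least favourable chains move slowly and depend on $N$ and $H$. The results are therefore compatible with the pointwise asymptotics of GJ, and do not assess any particular empirical projection.

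Two questions remain. i) For general $A$ and growing $T$, the bounds of Proposition 1 match only when $\psi$ is at most of order $T^{-1/2}$. Beyond that range, the variances of the counts may improve the forecast. ii) For the five-state model, Corollary 2 is a lower bound only, and its exact horizon is not determined here.

## Appendix 1: Comparison of Two Sequential Distributions

The following bound is of the type given by Kabanov et al. (1986). Let $\mathbb P,\mathbb Q$ be distributions of a finite sequence of discrete variables. Let $h_t$ be the Hellinger distance between their conditional distributions at step $t$, viewed as a function of the past. For $0<\delta<1$,
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le2\sqrt\delta+\delta^{-1}E_{\mathbb P}\sum_th_t^2.$$

To prove it, let $\tilde{\mathbb Q}$ use the conditional distribution of $\mathbb Q$ at step $t$ if $\sum_{s\le t}h_s^2\le\delta$, and that of $\mathbb P$ otherwise. The conditional affinity $a_t$ between $\mathbb P$ and $\tilde{\mathbb Q}$ is $1-h_t^2/2$ in the first case and 1 in the second. Thus $\prod_ta_t\ge1-\delta/2$ on every path.

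The affinity $\sum\sqrt{\mathbb P\tilde{\mathbb Q}}$ is the expectation of $\prod_ta_t$ when each step is drawn from the normalized geometric mean of the two conditional distributions. Hence $h^2(\mathbb P,\tilde{\mathbb Q})\le\delta$ and $\mathrm{TV}(\mathbb P,\tilde{\mathbb Q})\le\sqrt\delta$.

Finally, $\mathbb Q$ and $\tilde{\mathbb Q}$ agree outside the event $\mathcal B=\{\sum_th_t^2>\delta\}$. Therefore
$$\mathrm{TV}(\mathbb Q,\tilde{\mathbb Q})\le\tilde{\mathbb Q}(\mathcal B)\le\mathbb P(\mathcal B)+\sqrt\delta.$$
Markov's inequality gives the result. Lemma 4 uses $\delta=1/64$.

## Appendix 2: Translated Poisson Distributions

Translated Poisson distributions are usually compared in total variation [see Röllin (2007)]. We need the Hellinger bound (4.9).

Let $Y\sim\mathrm{Po}(\alpha)$ and let $u\ge1$ be an integer. The Kullback–Leibler divergence of the distribution of $Y+u$ from $\mathrm{Po}(\alpha+u)$ is
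$$\mathcal K=u+\alpha\log\frac{\alpha}{\alpha+u}+\sum_{j=1}^uE\log\frac{Y+j}{\alpha+u}=\sum_{j=1}^uE\log(Y+j)-\int_0^u\log(\alpha+x)\,dx.$$
By concavity, the integral is at least its trapezoidal approximation, which equals $\sum_{j=1}^u\log(\alpha+j)-\frac12\log(1+u/\alpha)$.

Apply the inequality $\log(1+x)\le x-x^2/2+x^3/3$, valid for $x>-1$, to $x=(Y-\alpha)/(\alpha+j)$. The second and third central moments of $Y$ both equal $\alpha$. Therefore
$$\mathcal K\le\frac u{2\alpha}-\frac{u\alpha}{2(\alpha+u)^2}+\frac u{3\alpha^2}\le\frac{u^2}{\alpha^2}+\frac u{3\alpha^2}\le\frac{2u^2}{\alpha^2}.$$

For $-\alpha/2\le u<0$, use this bound with mean $\alpha+u$ and translation $-u$. In all cases with $|u|\le\alpha/2$, we obtain
$$h^2\big(\mathrm{Po}(\alpha)+u,\mathrm{Po}(\alpha+u)\big)\le8u^2/\alpha^2.$$
Moreover,
$$h^2\big(\mathrm{Po}(\alpha+u),\mathrm{Po}(\beta)\big)\le(\sqrt{\alpha+u}-\sqrt\beta)^2\le(\beta-\alpha-u)^2/\beta.$$
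The triangle inequality for $h$ gives (4.9).
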